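# Multi-Scale Hermite Features Are Universally Near-Optimal for Private Data Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as DP-MERF and DP-HP generate private synthetic data from a noisy mean of fixed features. The features are usually justified by how well they approximate one kernel or answer one workload. We show that a single choice is close to optimal for all tasks at once. Suppose that some feature map, privatized with Gaussian noise, attains error $\alpha$ from $n$ records in an integral probability metric, regardless of how the data are shifted, rotated and mildly rescaled. Then, for every $\gamma>0$, Hermite polynomial features at $J=\tilde O(D)$ length scales attain error $O_\gamma(\alpha)$ from $O_\gamma((\sqrt J\,n)^{1+\gamma})$ records in dimension $D$. For categorical data, outer products over subsets of columns have the same property. The same features are also near-optimal among all non-interactive locally private protocols. The main tool is a dimension-free comparison theorem. For estimation in any norm over any convex set, a Gaussian observation is nearly as informative as every experiment whose Kullback–Leibler divergence is bounded by the same quadratic form.

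## 1 Introduction

A convenient way to generate differentially private (DP) data is to average a feature map over the records, add Gaussian noise, and fit a distribution to the result. Once the noisy average has been released, fitting has no further privacy cost. The quality of the synthetic data therefore depends on the choice of features.

Harder et al. (2021) use random Fourier features, in a method called DP-MERF. Vinaroz et al. (2022) use Hermite polynomial features, in a method called DP-HP. They show that these features approximate the Gaussian kernel much faster, and they handle high dimensions by taking outer products over random subsets of coordinates. They close by asking whether this subsampling can be improved. Later work uses other kernels altogether (Yang et al., 2023).

However, a good approximation of one kernel does not show that the kernel was the right one. Synthetic data are judged by marginals, transport distances and downstream accuracy, and the best features could differ from one criterion to the next. The optimal sample size is unknown for most criteria, so features cannot be ranked by computing their rates.

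We compare feature maps without computing rates. We take the outer-product Hermite features of DP-HP at a geometric sequence of length scales. We prove that this one map nearly matches every competing feature map that has no prior knowledge of the coordinate frame, in every integral probability metric. The error grows by a constant factor and the exponent of the sample size by an arbitrarily small amount. For categorical tables and symmetric criteria, such as the error on marginals, the competitor may even be designed for the criterion at hand. In the local model, the competitor may be any non-interactive protocol.

The results are statistical: the released features do not depend on the task, but the fitting procedure does, and it need not be efficient. Section 3 states the results, and the Appendix proves them.

## 2 Background

We write $|\cdot|$ for Euclidean and Hilbert norms, and $C,c>0$ for absolute constants. For a map $h$ and a signed measure $\nu$, we put $h[\nu]=\int h\,d\nu$. The image of $\nu$ under a map $g$ is $g\nu$. The set of distributions on a finite set $\mathcal X$ is $\mathcal P(\mathcal X)$.

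### 2.1 Maximum Mean Discrepancy

Let $k_\ell(x,y)=\exp(-|x-y|^2/2\ell^2)$ on $\mathbb R^D$. For $\nu=P-Q$ and $\hat\nu(\omega)=\int e^{i\langle\omega,x\rangle}d\nu(x)$, the maximum mean discrepancy (Gretton et al., 2012) is given by

$$\mathrm{MMD}_\ell^2(\nu)=\iint k_\ell\,d\nu\,d\nu=\mathbb E_{\omega\sim\mathcal N(0,\ell^{-2}I)}|\hat\nu(\omega)|^2. \tag{1}$$

It is an example of an *integral probability metric* $\|P-Q\|=\sup_{f\in\mathcal F}|f[P-Q]|$. Other examples are total variation, the Wasserstein distance $W_1$, and the error on a workload of linear queries in any norm. On a finite set, every seminorm has this form.

### 2.2 Hermite polynomial features

Let $\rho\in(0,1)$ solve $\rho/(1-\rho^2)=1/(2\ell^2)$, and let $H_r$ be the physicist's Hermite polynomials. Define

$$\varphi_r(x)=\frac{(1-\rho^2)^{1/4}\rho^{r/2}}{\sqrt{2^r r!}}\,H_r(x)\,e^{-\rho x^2/(1+\rho)},\qquad \phi_\ell^{(m)}(x)=\bigotimes_{d=1}^D\big(\varphi_r(x_d)\big)_{r=0}^m .$$

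Mehler's formula states that $\sum_{r\ge0}\varphi_r(x)\varphi_r(y)=k_\ell(x,y)$ on $\mathbb R$. Hence $|\phi^{(m)}_\ell(x)|^2$ increases to $1$, uniformly on compact sets by Dini's theorem. By Cauchy–Schwarz, $\langle\phi_\ell^{(m)}(x),\phi_\ell^{(m)}(y)\rangle\to k_\ell(x,y)$ uniformly on compact sets.

### 2.3 Differential privacy

A *feature map* $\psi$ is a measurable map into the unit ball of a Euclidean space of any dimension, chosen independently of the data. It may be random, in which case it is published. The associated mechanism is

$$\mathcal M_{\psi,n}(x_1,\dots,x_n)=\sum_{i=1}^n\psi(x_i)+\sigma Z,\qquad Z\sim\mathcal N(0,I). \tag{2}$$

For $\epsilon\le1$, it is $(\epsilon,\delta)$-DP with $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$, whatever $\psi$ is. DP-MERF and Gaussian matrix mechanisms have this form. So does DP-HP, after concatenating its features over all epochs.

In a *non-interactive $\epsilon$-local protocol*, user $i$ sends one message with law $\mathcal R_i(x_i)$ on a standard Borel space, where $\mathcal R_i(x)\le e^\epsilon\mathcal R_i(y)$ for all $x,y$. The randomizers may depend on public randomness. We write $\mathcal L_{\psi,n}$ for the protocol in which user $i$ sends $\psi(x_i)+\sigma Z_i$. It is $(\epsilon,\delta)$-locally private for the same $\sigma$. For small $\delta$, pure and approximate privacy have essentially the same power in this model (Bun et al., 2018).

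## 3 Our method: multi-scale DP-HP

### 3.1 Tasks and coordinate frames

A *task* consists of a finite domain $\mathcal X$, a closed convex class $\Theta\subseteq\mathcal P(\mathcal X)$, and a seminorm $\|\cdot\|$ on signed measures. General-purpose features should work however the task is presented. We describe the possible presentations by a set $G$ of *frames*.

**Numerical data.** The domain $\mathcal X$ is any subset of $\{x\in\mathbb R^D:|x|\le b\}$ whose points are at least $\tau$ apart, where $0<\tau\le b$. The precision $b/\tau$ enters only logarithmically. The frames are

$$g(x)=sUx+a,\qquad s\in[\tfrac12,2],\quad U\in O(D),\quad a\in[-2Db,2Db]^D .$$

Every $g\mathcal X$ lies in the cube $\mathcal K=[-2(D+1)b,\,2(D+1)b]^D$.

**Categorical data.** The domain $\mathcal X$ is any subset of $\{1,\dots,q\}^D$, where $q\ge2$. A frame permutes the columns and renames the categories within each column.

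The *risk* of a mechanism $\mathcal M$ on $n$ records is

$$\mathrm{Risk}(\mathcal M)=\inf_T\ \sup_{g\in G,\ P\in\Theta}\ \mathbb E\,\big\|T\big(g,\mathcal M(gx_1,\dots,gx_n)\big)-P\big\| .$$

Here the $x_i$ are independent draws from $P$. The *decoder* $T$ is any randomized rule that returns a synthetic distribution in $\Theta$. The decoder knows the task and the frame. The mechanism may depend on the task, but not on the frame.

### 3.2 The feature map

Let $N\ge2$ be the number of records available to us. In both settings, our map has the form

$$\Phi=J^{-1/2}(\Phi_1,\dots,\Phi_J).$$

#### 3.2.1 Numerical data

Put $\ell_j=\frac{\tau}{2N^2}(1+1/D)^{j-1}$, and let $J$ be the first index with $\ell_J\ge2bN^2$. Thus $J=O(D\log(Nb/\tau))$. Let $\Phi_j=\phi^{(m)}_{\ell_j}$, with $m$ large enough that

$$|\langle\Phi_j(x),\Phi_j(y)\rangle-k_{\ell_j}(x,y)|\le N^{-4}\qquad\text{for all }j\le J\text{ and }x,y\in\mathcal K. \tag{3}$$

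#### 3.2.2 Categorical data

Let $u(a)=\sqrt{q/(q-1)}\,(e_a-\mathbf 1/q)$ be the centered one-hot encoding, which has unit length. Put $J=D$ and

$$\Phi_j(x)=\binom Dj^{-1/2}\Big(\bigotimes_{d\in S}u(x_d)\Big)_{|S|=j}.$$

### 3.3 Universal near-optimality

**Theorem 3.1 (central model).** *Let $\gamma\in(0,1]$, $1\le\sigma\le n$ and*

$$N\ge C\gamma^{-1/2}\big(\sqrt J\,n\big)^{1+\gamma}.$$

*Then, for every task with $\Theta=\mathcal P(\mathcal X)$ and every feature map $\psi$,*

$$\mathrm{Risk}(\mathcal M_{\Phi,N})\le 9\cdot4^{1/\gamma}\ \mathrm{Risk}(\mathcal M_{\psi,n}).$$

Both mechanisms use the same $\sigma$, so they have the same privacy guarantee.

**Theorem 3.2 (local model).** *Let $\gamma,\epsilon\in(0,1]$, $n\epsilon^2\ge1$, $\sigma\ge4$ and*

$$N\ge C\gamma^{-2}\sigma^2\big(Jn\epsilon^2\big)^{1+\gamma}.$$

*(a) For every task and every non-interactive $\epsilon$-local protocol $\mathcal A$ with $n$ users,*

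$$\mathrm{Risk}(\mathcal L_{\Phi,N})\le200\cdot16^{1/\gamma}\ \mathrm{Risk}(\mathcal A).$$

*(b) Let $\mathcal X$ be any finite set, and let the identity be the only frame. For every such protocol $\mathcal A$, there is a feature map that can replace $\Phi$ in (a), for all tasks on $\mathcal X$, with $J=1$.*

Choosing $\gamma$ of order $1/\sqrt{\log(Jn)}$ makes the losses due to $\gamma$, in both error and sample size, at most $\exp(O(\sqrt{\log(Jn)}))$. Part (b) has no dependence on the size of the domain or on the number of test functions. The factor $\sqrt J$ in Theorem 3.1 is in general unavoidable (Proposition E.1).

**Length of the feature map.** The proofs use $\Phi_j$ only through its continuity, the bound $|\Phi_j|\le1$, and its kernel up to an error $N^{-4}$. For numerical data, $\mathrm{poly}(N,D,\log(b/\tau))$ random Fourier features per scale also satisfy (3) with high probability (Rahimi & Recht, 2007, Claim 1). Optimality is thus a property of the multi-scale kernel rather than of its basis.

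For categorical data, $\langle\Phi_j(x),\Phi_j(y)\rangle$ depends only on the set of columns where $x$ and $y$ agree. By Hoeffding's inequality and a union bound over these $2^D$ sets, $O(N^8D)$ random subsets of each size suffice. This gives a statistical answer, for categorical data, to the question of Vinaroz et al. (2022). Random subsampling of columns is near-optimal, provided that subsets of all sizes are used.

### 3.4 From kernels to risk

**Why this kernel?** Place the task in a random frame. A random rotation and dilation turns any fixed frequency into a Gaussian frequency. The competitor's kernel, averaged over frames, is therefore dominated by a mixture of Gaussian kernels (Appendix B).

This does not yet compare risks. The competitor uses one random kernel, and its output cannot in general be simulated from a release under the averaged kernel. The following theorem closes the gap.

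**Theorem 3.3 (Gaussian comparison).** *Let $\Theta$ be a compact convex subset of a finite-dimensional space with a seminorm $\|\cdot\|$. Let $\Gamma$ be a linear map into a Euclidean space with $|\Gamma\theta|\le1$ on $\Theta$. Let $\kappa\ge1$ and $\gamma\in(0,1]$. Suppose that an experiment $(L_\theta)_{\theta\in\Theta}$ satisfies*

$$\mathrm{KL}(L_\theta\,\|\,L_{\theta'})\le\kappa\,|\Gamma(\theta-\theta')|^2+\frac{\gamma}{4\kappa}\qquad\text{for all }\theta,\theta'\in\Theta, \tag{4}$$

*and has a $\Theta$-valued estimator $T$ with $\sup_\theta\mathbb E_{W\sim L_\theta}\|T(W)-\theta\|\le\alpha$. Then $\mathrm{diam}(\Theta)\le16\sqrt\kappa\,\alpha$. Moreover, for $S\ge6\kappa^{1+\gamma}/\gamma$, the minimax risk of estimating $\theta$ from $\Gamma\theta+Z/\sqrt S$ is at most $8\cdot4^{1/\gamma}\alpha$.*

The proof first gives the Gaussian observer a hint $W\sim L_\theta$ and then makes the hint unnecessary. As the Gaussian observation becomes more precise, there must be a moment at which the hint barely moves the posterior mean of $\Gamma\theta$. At that moment we replace the hint by a fresh draw from $L$, *run on the posterior mean*. The new hint is almost as useful, but by (4) it carries far less information. After $O(1/\gamma)$ replacements, the observer can simulate the hint alone.

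Convexity is essential. Consider testing $\theta=0$ against $\theta\in\{\pm M^{-1/2}\}^M$. Revealing one random coordinate with noise variance $1/(2\kappa M)$ has divergence $\kappa|\theta-\theta'|^2$ and succeeds with constant $\kappa$. The Gaussian observation needs $S\gtrsim\sqrt M$, since the $\chi^2$ divergence of the uniform mixture from the null is $\cosh(S/M)^M-1$. A similar effect separates public from private coins in locally private testing (Acharya et al., 2020).

## 4 Related Work

Earlier optimality results fall into three groups. The first studies universality. The geometric mechanism is optimal for all Bayesian users of one counting query (Ghosh et al., 2009), while exact universality already fails for sums and histograms (Brenner & Nissim, 2010). Our results show that an approximate form survives for entire multivariate distributions.

The second group optimizes the mechanism for a given task. This includes matrix mechanisms (Li et al., 2010), mechanisms for squared error (Nikolov et al., 2013; Błasiok et al., 2019), unbiased mechanisms (Nikolov & Tang, 2024), and moment matching for smooth queries (Ding et al., 2026). Our categorical features are a reweighting of the Fourier and residual queries used for marginals by Barak et al. (2007) and Xiao et al. (2023).

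The closest result is due to Edmonds et al. (2020). For $k$ queries and $\ell_\infty$ error, they show that a workload-specific factorization is optimal among non-interactive local protocols, up to a factor $\log k$ and logarithmic changes in accuracy. For distances such as total variation or $W_1$, $\log k$ can be polynomial in the sample size, so their bounds do not determine the exponent. Theorem 3.2(b) has no dependence on $k$ and allows any convex class of distributions. Part (a) uses the same features for all tasks.

The third group shows that interaction can help exponentially (Dagan & Feldman, 2020). This is why our comparison is with mechanisms that fix their queries in advance.

Several ingredients of the proofs are known. Averaging over a group is the classical Hunt–Stein idea. Choosing a good time along a Gaussian observation process is familiar from stochastic localization (El Alaoui & Montanari, 2022). Lemma A.1 adapts an estimate for smoothed Wasserstein distances by Nietert et al. (2021), and Lemma A.2 is a form of an inequality of Duchi et al. (2018). To our knowledge, Theorem 3.3 and the repeated replacement of the hint are new.

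## 5 Examples

### 5.1 Marginals of tabular data

Let $\mathcal X=\{1,\dots,q\}^D$ and $\Theta=\mathcal P(\mathcal X)$, and suppose that $\|g\nu\|=\|\nu\|$ for all frames. Then $\mathrm{Risk}$ is the ordinary minimax risk, because a decoder can estimate $gP$ and apply $g^{-1}$. The frames place no restriction on the competitor.

This covers the average total variation error of $k$-way marginals used by Vinaroz et al. (2022). It also covers the worst-case error of marginals, the worst-case error over decision trees of a given size, and $W_1$ for the Hamming distance. One release is near-optimal for all of these, for every $k$.

### 5.2 Generalization from synthetic to real data

Let $\mathcal F$ be the set of loss functions of a class of predictors, with the label stored as one column. A predictor that is optimal for a synthetic distribution $Q$ has excess risk at most $2\|Q-P\|$ under $P$. Theorems 3.1 and 3.2 apply to this seminorm, even if the class is chosen after the release.

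### 5.3 Effect of the length scale

One length scale is not enough. Let $\mathcal X$ consist of two points at distance $\tau$, with total variation loss. In every frame, their Hermite features at scale $\ell$ differ by at most $2\tau/\ell$. A small constant error therefore requires $\Omega(\sigma\ell/\tau)$ records. For $\ell$ of order $b$, this is exponential in the number of bits of precision. Under $\Phi$ the two points are at distance $\Omega(J^{-1/2})$, and $O(\sigma\sqrt J)$ records suffice.

## 6 Summary and Discussion

Multi-scale Hermite features, and outer products over column subsets, nearly match every other way of privatizing a fixed feature mean with Gaussian noise. They also nearly match every non-interactive local protocol. Within these models, a better exponent in the sample size requires prior knowledge of the frame.

We have not determined whether the losses $n^\gamma$ and $4^{1/\gamma}$ can be made logarithmic, or whether Theorem 3.1 extends to competitors with non-Gaussian noise. Our decoders come from a minimax argument. Efficient decoders cannot exist for all tasks under standard cryptographic assumptions (Ullman & Vadhan, 2011), and it would be useful to identify the tasks that admit them.

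## References

- Acharya, Canonne, Tyagi. Inference under information constraints I. *IEEE Trans. Inf. Theory*, 2020.
- Barak, Chaudhuri, Dwork, Kale, McSherry, Talwar. Privacy, accuracy, and consistency too. *PODS*, 2007.
- Błasiok, Bun, Nikolov, Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- Brenner, Nissim. Impossibility of differentially private universally optimal mechanisms. *FOCS*, 2010.
- Bun, Nelson, Stemmer. Heavy hitters and the structure of local privacy. *PODS*, 2018.
- Dagan, Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Ding, He, Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607, 2026.
- Duchi, Jordan, Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Edmonds, Nikolov, Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
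- El Alaoui, Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Ghosh, Roughgarden, Sundararajan. Universally utility-maximizing privacy mechanisms. *STOC*, 2009.
- Gretton, Borgwardt, Rasch, Schölkopf, Smola. A kernel two-sample test. *JMLR*, 2012.
- Guo, Shamai, Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Harder, Adamczewski, Park. DP-MERF: Differentially private mean embeddings with random features for practical privacy-preserving data generation. *AISTATS*, 2021.
- Li, Hay, Rastogi, Miklau, McGregor. Optimizing linear counting queries under differential privacy. *PODS*, 2010.
- Nietert, Goldfeld, Kato. Smooth $p$-Wasserstein distance. *ICML*, 2021.
- Nikolov, Talwar, Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- Nikolov, Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
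- Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- Rahimi, Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
- Ullman, Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
- Vinaroz, Charusaie, Harder, Adamczewski, Park. Hermite polynomial features for private data generation. *ICML*, 2022.
- Xiao, He, Zhang, Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.
- Yang, Adamczewski, Sutherland, Li, Park. Differentially private neural tangent kernels for privacy-preserving data generation. arXiv:2303.01687, 2023.

# Appendix

## A Every competitor is controlled by a bounded kernel

Write $\mathcal M(P)$ for the law of a mechanism's output on independent records from $P$. We fix any public randomness and put $\nu=P-Q$. The output of (2) depends on all moments of $\psi$, through the sampling fluctuations. We account for them with the map

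$$\Psi(x)=\big(2^{-i/2}\psi(x)^{\otimes i}\big)_{i\ge1},$$

which takes values in the unit ball of a Hilbert space.

**Lemma A.1.** *For $\sigma\ge1$,*

$$\mathrm{KL}\big(\mathcal M_{\psi,n}(P)\,\|\,\mathcal M_{\psi,n}(Q)\big)\le C\,(n/\sigma)^2\,|\Psi[\nu]|^2 .$$

*Proof.* We use the following inequality for probability measures on Euclidean space (Peyre, 2018):

$$W_2(\mu,\mu')\le2\sup\Big\{f[\mu'-\mu]:\int|\nabla f|^2d\mu\le1\Big\}. \tag{5}$$

Put $v=\sigma^2/2\ge1/2$, $\Lambda=|\Psi[\nu]|$ and $w(x)=(\psi(x)-\psi[Q])/\sqrt v$. Let $\lambda$ be the standard Gaussian measure. For $x\sim P$, the density of $w(x)+Z$ with respect to $\lambda$ is

$$p_P(z)=\mathbb E_P\exp\big(\langle w,z\rangle-|w|^2/2\big).$$

Since $\mathbb E_Qw=0$ and $\mathbb E_Q|w|^2\le1/v\le2$, Jensen's inequality gives $p_Q\ge1/e$.

We have $|\psi^{\otimes i}[\nu]|\le2^{i/2}\Lambda$ for all $i\ge0$, since $\nu$ has mass zero. Expanding the tensor power and using $|\psi[Q]|\le1$, we get

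$$|w^{\otimes j}[\nu]|\le v^{-j/2}\sum_{i=0}^j\binom ji2^{i/2}\Lambda\le(6/v)^{j/2}\Lambda .$$

Consequently,

$$\int(p_P-p_Q)^2d\lambda=\iint e^{\langle w(x),w(y)\rangle}d\nu\,d\nu=\sum_{j\ge1}\frac{|w^{\otimes j}[\nu]|^2}{j!}\le(e^{6/v}-1)\Lambda^2\le\frac{C\Lambda^2}{v}.$$

If $\int|\nabla f|^2p_Q\,d\lambda\le1$, the Gaussian Poincaré inequality gives $\mathrm{Var}_\lambda f\le e$. By (5) and Cauchy–Schwarz, $W_2(p_Q\lambda,p_P\lambda)\le C\Lambda/\sqrt v$. After rescaling, the laws of $\psi(x)+\sqrt v\,Z$ under $P$ and $Q$ are within $W_2$ distance $C\Lambda$.

Now change the law of the records in $\sum_i\psi(x_i)+\sqrt v\,Z$ from $P$ to $Q$, one record at a time. The other records form an independent summand, so each step moves the law by at most $C\Lambda$. The total distance is at most $Cn\Lambda$.

Finally, add the remaining noise $\mathcal N(0,vI)$. Joint convexity of KL, applied to an optimal coupling, bounds the resulting divergence by $(Cn\Lambda)^2/(2v)$. ∎

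**Lemma A.2.** *Let $\mathcal A$ be a non-interactive $\epsilon$-local protocol with $\epsilon\le1$. There are maps $h_1,\dots,h_n$ into unit balls of Hilbert spaces, independent of $P$ and $Q$, such that*

$$\mathrm{KL}\big(\mathcal A(P)\,\|\,\mathcal A(Q)\big)\le11\epsilon^2\sum_{i=1}^n|h_i[\nu]|^2 .$$

*Proof.* Fix a point $x_0$. Let $r_i(x)\in L^2(\mathcal R_i(x_0))$ be the density of $\mathcal R_i(x)$ with respect to $\mathcal R_i(x_0)$. Its values lie in $[e^{-\epsilon},e^\epsilon]$, so $h_i=(r_i-1)/(2\epsilon)$ has norm at most $1$. Bounding KL by $\chi^2$, the divergence of the $i$-th message is at most

$$\int\frac{r_i[\nu]^2}{r_i[Q]}\,d\mathcal R_i(x_0)\le4e\,\epsilon^2|h_i[\nu]|^2 .$$

The messages are independent, so the divergences add. ∎

## B Averaging over coordinate frames

**Lemma B.1.** *In both settings, there is a distribution on $G$ with the following property. For every measurable map $h$ into the unit ball of a separable Hilbert space, every $g_0\in G$, and every $\nu=P-Q$ with $P,Q\in\mathcal P(\mathcal X)$,*

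$$\mathbb E_g\,|h[g\nu]|^2\le C\big(J\,|\Phi[g_0\nu]|^2+N^{-4}\big).$$

*Proof for numerical data.* Draw $a$, $U$ and $s$ independently, with $a$ and $U$ uniform. Let $s$ have the law of $|Z|/\sqrt D$ conditioned on $[1/2,2]$, where $Z\sim\mathcal N(0,I_D)$. The conditioning event has positive probability for each $D$, and its probability tends to $1$. It is therefore at least an absolute constant $c_0$.

Let $h_0=h\mathbf 1_{\mathcal K}$, and let $\mathsf Fh_0$ be its unitary Fourier transform. Since $g\mathcal X\subseteq\mathcal K$, we may replace $h$ by $h_0$. We extend the integral over $a$ to $\mathbb R^D$ and apply Plancherel's theorem:

$$\mathbb E_a|h[g\nu]|^2\le(4Db)^{-D}\int|\mathsf Fh_0(\omega)|^2\,|\hat\nu(sU^\top\omega)|^2\,d\omega .$$

The weight $(4Db)^{-D}|\mathsf Fh_0|^2$ has total mass at most $(1+1/D)^D\le e$. Without the conditioning on $s$, the vector $sU^\top\omega$ has law $\mathcal N(0,|\omega|^2I/D)$. By (1),

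$$\mathbb E_g|h[g\nu]|^2\le\frac e{c_0}\,\sup_{\ell>0}\mathrm{MMD}^2_\ell(\nu). \tag{6}$$

The supremum is unchanged when $\nu$ is replaced by $\nu'=g_0\nu$. The measure $\nu'$ has mass zero and total absolute mass at most $2$. Its support is $\tau/2$-separated and has diameter at most $4b$. There are three ranges of $\ell$.

- If $\ell\ge\ell_J$, then $|k_\ell-1|\le2N^{-4}$ on the support. Thus $\mathrm{MMD}_\ell^2(\nu')\le8N^{-4}$.
- If $\ell\le\ell_1$, then $|k_\ell-k_{\ell_1}|\le e^{-N^4/2}\le2N^{-4}$ on the support. Thus $\mathrm{MMD}_\ell^2(\nu')\le\mathrm{MMD}_{\ell_1}^2(\nu')+8N^{-4}$.
- If $\ell_j\le\ell\le\ell_{j+1}$, the density of $\mathcal N(0,\ell^{-2}I)$ is at most $(\ell/\ell_j)^D\le e$ times that of $\mathcal N(0,\ell_j^{-2}I)$. Thus $\mathrm{MMD}_\ell^2(\nu')\le e\,\mathrm{MMD}_{\ell_j}^2(\nu')$.

By (3), $\mathrm{MMD}^2_{\ell_j}(\nu')\le J|\Phi[\nu']|^2+4N^{-4}$ for every $j$. Substituting into (6) proves the claim. ∎

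*Proof for categorical data.* Let $g$ be uniform, and identify the categories with $\mathbb Z_q$. Composing $g$ with an independent uniform translation of $\mathbb Z_q^D$ does not change its law. Parseval's identity therefore gives

$$\mathbb E_g|h[g\nu]|^2=\sum_{\omega\in\mathbb Z_q^D}|\hat h(\omega)|^2\;\mathbb E_g|\chi_\omega[g\nu]|^2,\qquad\sum_\omega|\hat h(\omega)|^2\le1,$$

where $h=\sum_\omega\hat h(\omega)\chi_\omega$ is the expansion in characters. The term $\omega=0$ vanishes.

Let $\chi$ be a nontrivial character of $\mathbb Z_q$ and $\pi$ a uniform permutation. Then $\mathbb E\,\chi(\pi a)\overline{\chi(\pi a')}$ equals $1$ if $a=a'$ and $-1/(q-1)$ otherwise. In both cases it equals $\langle u(a),u(a')\rangle$. Averaging also over permutations of the columns, we obtain

$$\mathbb E_g|\chi_\omega[g\nu]|^2=|\Phi_j[\nu]|^2,$$

where $j$ is the number of nonzero entries of $\omega$. The kernel of $\Phi_j$ is $G$-invariant, so $|\Phi_j[\nu]|^2=|\Phi_j[g_0\nu]|^2\le J|\Phi[g_0\nu]|^2$. ∎

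## C The Gaussian comparison theorem

We use the following identity (Guo et al., 2005). Let $V$ be a random vector with finitely many values, let $B$ be an independent standard Brownian motion, and put $Y_s=sV+B_s$. Then

$$I(V;Y_{[0,s]})=\frac12\int_0^s\mathbb E\big|V-\mathbb E[V\mid Y_{[0,r]}]\big|^2\,dr . \tag{7}$$

*Proof of Theorem 3.3.* Put $\eta=\gamma/(4\kappa)$, $t=\lceil2/\gamma\rceil\le3/\gamma$ and $\Delta=\mathrm{diam}(\Theta)$.

**Step 1: the diameter.** Take $\theta,\theta'$ with $\|\theta-\theta'\|=\Delta$, and put $\theta''=\theta+(\theta'-\theta)/(4\sqrt\kappa)\in\Theta$. By (4), $\mathrm{KL}(L_\theta\|L_{\theta''})\le1/4+\eta\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. The risks of $T$ at $\theta$ and $\theta''$ therefore sum to at least $\|\theta-\theta''\|/2$. Hence

$$\Delta\le16\sqrt\kappa\,\alpha. \tag{8}$$

**Step 2: reduction to a prior.** In the Gaussian experiment, the risk functions of all $\Theta$-valued estimators are equicontinuous on $\Theta$. By the minimax theorem, applied to finite nets of $\Theta$, it suffices to bound the Bayes risk for each finitely supported prior.

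Let $\theta$ be drawn from such a prior. Put $Y_s=s\Gamma\theta+B_s$, and let $\mathcal Y_s$ be the $\sigma$-field generated by $Y_{[0,s]}$. The observation is equivalent to $Y_S$. The path up to time $S$ can be simulated from $Y_S$ with a Brownian bridge, so we may use the whole path.

**Step 3: a sequence of hints.** We construct deterministic times $0=s_0\le\dots\le s_t$ and random variables $W_0,\dots,W_t$. Each $W_j$ is a function of $\theta$, $Y_{[0,s_j]}$ and randomness independent of $(\theta,B)$. We track the quantities

$$I_j=I(\theta;W_j\mid\mathcal Y_{s_j}),\qquad E_j=\mathbb E\|T(W_j)-\theta\| .$$

Draw $W_0\sim L_\theta$. Then $E_0\le\alpha$. Mutual information is at most the average divergence to any fixed law, so

$$I_0\le\mathbb E\,\mathrm{KL}(L_\theta\|L_{\mathbb E\theta})\le\kappa+\eta .$$

Suppose that $s_j$ and $W_j$ have been constructed. For $s\ge s_j$, define

$$\mu_s=\mathbb E[\theta\mid\mathcal Y_s,W_j],\qquad\bar\mu_s=\mathbb E[\theta\mid\mathcal Y_s].$$

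Both lie in $\Theta$, by convexity. The increments of $B$ after time $s_j$ are independent of $(\theta,Y_{[0,s_j]},W_j)$. Thus (7) applies conditionally on $\mathcal Y_{s_j}$, with or without further conditioning on $W_j$. We obtain

$$\begin{aligned}
I_j&\ge I(\theta;W_j\mid\mathcal Y_{s_j})-I(\theta;W_j\mid\mathcal Y_s)\\
&\overset{(a)}{=}I(\theta;Y_{[0,s]}\mid\mathcal Y_{s_j})-I(\theta;Y_{[0,s]}\mid\mathcal Y_{s_j},W_j)\\
&\overset{(b)}{=}\frac12\int_{s_j}^s\Big(\mathbb E|\Gamma(\theta-\bar\mu_r)|^2-\mathbb E|\Gamma(\theta-\mu_r)|^2\Big)dr\\
&\overset{(c)}{=}\frac12\int_{s_j}^s\mathbb E|\Gamma(\mu_r-\bar\mu_r)|^2\,dr .
\end{aligned}$$

Here $(a)$ is the chain rule, $(b)$ is (7), and $(c)$ is the orthogonality of conditional expectation. Taking $s=s_j+2\kappa^{1+\gamma}$, we find a time $s_{j+1}\in[s_j,s_j+2\kappa^{1+\gamma}]$ at which $\mu=\mu_{s_{j+1}}$ and $\bar\mu=\bar\mu_{s_{j+1}}$ satisfy

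$$\mathbb E|\Gamma(\mu-\bar\mu)|^2\le\kappa^{-1-\gamma}I_j . \tag{9}$$

Draw $W_{j+1}\sim L_\mu$ with fresh randomness.

*The information shrinks.* Given $\mu$ and $\mathcal Y_{s_{j+1}}$, the new hint is independent of $\theta$. Also, $\bar\mu$ is $\mathcal Y_{s_{j+1}}$-measurable. By data processing, (4) and (9),

$$I_{j+1}\le I(\mu;W_{j+1}\mid\mathcal Y_{s_{j+1}})\le\mathbb E\,\mathrm{KL}(L_\mu\|L_{\bar\mu})\le\kappa^{-\gamma}I_j+\eta .$$

*The error stays bounded.* We have $\mu-T(W_j)=\mathbb E[\theta-T(W_j)\mid\mathcal Y_{s_{j+1}},W_j]$, where any randomness of $T$ is included in the hint. Jensen's inequality gives $\mathbb E\|\mu-T(W_j)\|\le E_j$, and so $\mathbb E\|\mu-\theta\|\le2E_j$. Since $\mu\in\Theta$, we also have $\mathbb E\|T(W_{j+1})-\mu\|\le\alpha$. Therefore

$$E_{j+1}\le2E_j+\alpha .$$

After $t$ steps,

$$s_t\le2t\kappa^{1+\gamma}\le S,\qquad I_t\le\kappa^{1-\gamma t}+(t+1)\eta\le\frac2\kappa,\qquad E_t\le2^{t+1}\alpha\le4\cdot4^{1/\gamma}\alpha .$$

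**Step 4: removing the hint.** The observer draws $W'$ from the conditional law of $W_t$ given $\mathcal Y_{s_t}$ and outputs $T(W')$. This uses only the prior and the observed path. The divergence between the laws of $(\theta,Y_{[0,s_t]},W_t)$ and $(\theta,Y_{[0,s_t]},W')$ is exactly $I_t$. By Pinsker's inequality and (8),

$$\mathbb E\|T(W')-\theta\|\le E_t+\Delta\sqrt{I_t/2}\le4\cdot4^{1/\gamma}\alpha+16\alpha\le8\cdot4^{1/\gamma}\alpha. \qquad∎$$

## D Proofs of universal near-optimality

We first record a standard symmetrization bound.

**Lemma D.1.** *Suppose that some estimator based on $n$ records has expected error at most $\alpha$ for every $P\in\mathcal P(\mathcal X)$. Then, for $N\ge n$, the empirical measure $P_N$ satisfies $\mathbb E\|P_N-P\|\le4\alpha$.*

*Proof.* Draw independent points $x_i^+,x_i^-\sim P$ and uniform signs $z_i$, for $i\le2n$. Let $P_z=\frac1{2n}\sum_i\delta_{x_i^{z_i}}$. Run the estimator on $n$ records from $P_z$, obtained by sampling indices uniformly.

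Let $V$ be the set of the first $n$ indices that were not sampled. The output is independent of $(z_i)_{i\in V}$ given the remaining variables. By the symmetry of these signs, followed by Jensen's inequality,

$$\alpha\ge\frac1{4n}\,\mathbb E\Big\|\sum_{i\in V}z_i\big(\delta_{x_i^+}-\delta_{x_i^-}\big)\Big\|\ge\frac14\,\mathbb E\|P_n-P\| .$$

Finally, $P_N$ is the average of the empirical measures of its subsamples of size $n$, so $\mathbb E\|P_N-P\|\le\mathbb E\|P_n-P\|$. ∎

In both proofs below, $\alpha$ is any number larger than the competitor's risk. The experiment $L_P$ draws $g$ as in Lemma B.1 and runs the competitor on $n$ records from $gP$. It returns $g$, the public randomness and the output. By the definition of risk, $L$ has an estimator with expected error at most $\alpha$ on $\Theta$.

We construct our decoder for a fixed frame $g_0$, with $\Gamma P=\Phi[g_0P]$. Since $G$ is compact and $\Phi$ is continuous, the decoders for a fine finite net of $G$ combine into one measurable decoder, at an arbitrarily small cost in risk.

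*Proof of Theorem 3.1.* Apply Lemma A.1, then Lemma B.1 with $h=\Psi$, and average over the public randomness. For a large absolute constant $C_1$ and $\kappa=C_1J(n/\sigma)^2\ge1$, we get

$$\mathrm{KL}(L_P\|L_Q)\le\kappa|\Gamma(P-Q)|^2+\kappa N^{-4}. \tag{10}$$

Put $S=(N/\sigma)^2$. Since $\sigma\ge1$, the assumption on $N$ gives $S\ge6\kappa^{1+\gamma}/\gamma$. Also $N^4\ge S^2$, so $\kappa N^{-4}\le\gamma/(4\kappa)$ and (4) holds.

Conditionally on the records, our release divided by $N$ is $\Gamma P_N+Z/\sqrt S$. By Theorem 3.3, the minimax error for estimating $P_N$ is at most $8\cdot4^{1/\gamma}\alpha$. By Lemma D.1, passing from $P_N$ to $P$ adds at most $4\alpha\le4^{1/\gamma}\alpha$. ∎

*Proof of Theorem 3.2.* (a) Lemmas A.2 and B.1 give (10) with $\kappa=C_1Jn\epsilon^2\ge e$. Put

$$S=12\kappa^{1+\gamma/2}/\gamma,\qquad m=\lceil\sigma^2S\rceil,\qquad k=\lceil4\log\kappa\rceil\le10\kappa^{\gamma/2}/\gamma .$$

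The assumption on $N$ gives $N\ge km$. In particular $N\ge S$, so (4) holds with $\gamma/2$ in place of $\gamma$. By Theorem 3.3, for any $\beta>8\cdot16^{1/\gamma}\alpha$, there is an estimator with expected error at most $\beta$ on the input $\Gamma P+\sigma Z/\sqrt m$.

Form $k$ disjoint groups of $m$ users. The average message of a group is $\Gamma P_m+\sigma Z/\sqrt m$. By convexity, its divergence from the ideal input is at most

$$\frac m{2\sigma^2}\,\mathbb E|\Gamma(P_m-P)|^2\le\frac1{2\sigma^2}.$$

The total variation distance is thus at most $1/(2\sigma)\le1/8$. By Markov's inequality, each group's estimate lies within $8\beta$ of $P$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so, except with probability $e^{-k/8}\le\kappa^{-1/2}$.

Among the balls centered at an estimate that contain more than half of the estimates, take a smallest one and output its center. On the good event, this ball has radius at most $16\beta$ and contains an estimate within $8\beta$ of $P$. By (8), the expected error is at most $24\beta+16\alpha$. This is at most $200\cdot16^{1/\gamma}\alpha$ for $\beta$ close to its lower bound.

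(b) With the maps of Lemma A.2, define

$$K(x,y)=\frac1n\sum_{i=1}^n\mathbb E\langle h_i(x),h_i(y)\rangle,$$

where the expectation is over the public randomness. This matrix is positive semidefinite, with diagonal entries at most $1$. It is therefore the Gram matrix of a feature map $\phi:\mathcal X\to\mathbb R^{|\mathcal X|}$. Lemma A.2 gives (10) with $\Gamma P=\phi[P]$ and $\kappa=11n\epsilon^2$. The rest of the proof of (a) is unchanged. ∎

## E The factor $\sqrt J$ is necessary

**Proposition E.1.** *Consider categorical data with $q=2$, so that $J=D$. Let $\sigma=4^D$, $n=\sigma^2$ and $N\ge n$. For every feature map $\psi$, there are a task and a feature map $\psi'$ such that*

$$\mathrm{Risk}(\mathcal M_{\psi,N})\ge c\,\sqrt D\,\frac nN\ \mathrm{Risk}(\mathcal M_{\psi',n}).$$

*Proof.* Identify $\mathcal X$ with $\{\pm1\}^D$, and let $\chi_S$ denote the parities. Put $w_S=\mathbb E|\hat\Psi(S)|^2$, with $\Psi$ as in Appendix A and the expectation over $\psi$. Since $\sum_Sw_S\le1$, some level $j\in\{1,\dots,D\}$ has $\sum_{|S|=j}w_S\le1/D$.

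Let $M=\binom Dj$, $\Theta=\mathcal P(\mathcal X)$ and $\|\nu\|=M^{-1}\sum_{|S|=j}|\chi_S[\nu]|$. This loss is invariant under frames.

With $\psi'=\Phi_j$, each parity of size $j$ is estimated with expected error at most $\sigma\sqrt M/n+1/\sqrt n\le2\sqrt M/\sigma$. Projecting onto $\Theta$ at most doubles the error, so $\mathrm{Risk}(\mathcal M_{\psi',n})\le4\sqrt M/\sigma$.

For the lower bound, let $\beta=c_1\sigma\sqrt{DM}/N$ with a small constant $c_1\le1$. Our choice of $\sigma$ ensures that $\beta\le1/M$. For signs $(z_S)_{|S|=j}$, let $P_z$ have density $1+\beta\sum_Sz_S\chi_S$ with respect to the uniform distribution.

By Lemma A.1, flipping $z_S$ changes the output law by a divergence of at most $C(N/\sigma)^2\beta^2w_S$. The average of this bound over $S$ is at most $Cc_1^2$. For small $c_1$, the Pinsker and Jensen inequalities bound the average total variation distance by $1/2$. Assouad's lemma then gives $\mathrm{Risk}(\mathcal M_{\psi,N})\ge\beta/2$. Comparing the two bounds and using $n=\sigma^2$ completes the proof. ∎
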